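# What Is Learned on the Way to a Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic players repeatedly play a finite game. Each knows her own payoffs, drawn independently from a prior with a density, and receives smooth i.i.d. payoff shocks. Beliefs obey ex ante absolute continuity. We ask how much of the game the history of play reveals. With two players it almost surely reveals all payoff differences, even when play converges to a single quantal response equilibrium (QRE). With three or more players, convergent play reveals exactly the polymatrix game tangent to the true game at the limit. Along convergent play the slopes of the tangent game are learned at the sharp rate $(\log n)^{-1/2}$. As a consequence, with two players every measurable selection of QRE is the limit of learning under some correct beliefs. With three or more players, logit shocks and a wide enough prior, no selection is.

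*JEL Classification Numbers:* C72, C73, D83.
*Keywords:* Quantal Response Equilibrium, Bayesian Learning, Incomplete Learning, Polymatrix Games.

## 1 Introduction

Two kinds of private information appear in the theory of learning in games. In the rational learning models of Jordan (1991, 1995) and Nyarko (1998), payoffs are private and permanent. In Fudenberg and Kreps (1993), and in the QRE of McKelvey and Palfrey (1995), payoffs are hit by private transitory shocks. Nyarko (2001) fits both into one Bayesian game by writing the sequence of shocks into a player's type. He shows that, under ex ante absolute continuity, date $n$ play is eventually an $\varepsilon$-QRE of a game $\Gamma_n$ whose types are distributed according to the current posterior.

That theorem does not say what becomes of $\Gamma_n$. Suppose types have both a permanent and a transitory part. How much of the permanent game is ever revealed? The obvious guess is very little. If play settles on a QRE $g$, then frequencies show how each player values her actions against $g$, and many games agree on that.

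We have three findings, under the assumptions of Sections 2 and 3. First, convergent play reveals the value *and the first derivative* of payoffs at $g$, and nothing else. Players must estimate $g$, so their date $n$ beliefs miss it by about $n^{-1/2}$, and they best respond to their errors. These errors act as experiments. Their squares have a divergent sum, so slopes are learned. Their fourth powers have a convergent sum, so higher order terms are not. With two players payoffs are affine in the opponent's mixture, and the whole game is revealed.

Second, this learning is slow. Along convergent play the error in the slopes is of exact order $(\log n)^{-1/2}$, whatever the beliefs.

Third, what is learned limits which equilibrium can be selected. Two players can be led to any measurable selection of QRE. With three or more, a QRE attracts play with positive probability whenever it is, to first order, the unique QRE of another game that the prior allows.

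The qualitative convergence of play to an equilibrium of the true game is in the spirit of Kalai and Lehrer (1993) and Jackson and Kalai (1997). Earlier work on limit posteriors stresses incomplete learning. Kiefer and Nyarko (1989) do so for a controlled regression. Kaji, Kandori and Yamamoto (2026a, b) show that a single Bayesian decision maker generically fails to learn the slope of such a regression, under smooth rules and under optimal ones. Our two-player conclusion is the opposite. Here the regressor for one player's behavior is her belief about another player, and that belief is moved by the other's independent shocks.

The closest earlier results are statistical. The idea that a design converging at rate $n^{-1/2}$ still identifies a slope is due to Lai and Robbins (1979, 1981). See also Chen and Hu (1998) for Bayes estimates, and Christopeit and Massmann (2019) for adaptive expectations. Those papers study specified updating rules in regression models. Absolute continuity specifies no rule, so we must show that *every* belief process makes informative errors, in all directions at once. We also prove the converse, that nothing further is learned. We know of no earlier characterization of the limit posterior in this model, or of its consequences for selection.

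## 2 The Model with Shocks to Payoffs

### 2.1 The Static Game

There are $I\ge2$ players. Player $i$ has actions $A^i=\{0,1,\dots,d_i\}$, with $d_i\ge1$. A mixed action is recorded by the probabilities of actions $1,\dots,d_i$, so it lies in a simplex $X^i\subset\mathbb R^{d_i}$. Pure actions are the vertices. Put $A=\prod A^i$ and $X=\prod X^i\subset\mathbb R^d$. All norms are Euclidean unless marked otherwise.

Player $i$'s utility is $w^i(a)+e^i(a^i)$, where $w^i$ is her core payoff and $e^i$ is a shock. Behavior depends only on payoff differences. So let $\theta^i(x^{-i})\in\mathbb R^{d_i}$ list the expected core advantages of actions $1,\dots,d_i$ over action $0$. The map $\theta^i$ is affine in each $x^j$, $j\neq i$, and every such map arises from some $w^i$. Let $W^i$ be the vector space of these maps. A *game* is an element $\theta$ of $W=\prod W^i$, and we write $\theta(x)=(\theta^i(x^{-i}))_i\in\mathbb R^d$.

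Let $Q^i(v)$ be the distribution of $i$'s optimal action when her core advantages are $v$. We assume the following, which holds for logit and probit shocks.

**(S)** *(Smooth Shocks)* Ties have probability zero, and $Q^i$ is a $C^1$ diffeomorphism of $\mathbb R^{d_i}$ onto the interior of $X^i$.

Put $Q=(Q^i)_i$. Then $Q=\nabla\Phi$ for the convex function
$$\Phi(v)=\sum_i E\Big[\max_{a}\,(v^i_a+e^i(a))-\max_a e^i(a)\Big],\qquad v^i_0=0 .$$
Hence $DQ$ is positive definite.

### 2.2 Equilibrium Definitions

**Definition 2.1.** A *QRE* of $\theta$ is a fixed point $g$ of $R_\theta(x)=Q(\theta(x))$. It is *regular* if $\mathrm{Id}-DR_\theta(g)$ is invertible. The set of QRE is written $\mathrm{QRE}(\theta)$.

**Definition 2.2.** The *tangent game* of $\theta$ at $g$ is the polymatrix game $x\mapsto\theta(g)+D\theta(g)(x-g)$. Two games are *twins at $g$* if they have the same tangent game there. For $L\subset X$ put
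$$K(L)=\{f\in W:\ f(g)=0\text{ and }Df(g)=0\text{ for all }g\in L\}.$$

The twins of $\theta$ at $g$ form the affine space $\theta+K(g)$. A regular QRE $g$ of $\theta$ is a regular QRE of each of them. The component of $K(g)$ in $W^i$ has dimension
$$d_i\Big(\prod_{j\ne i}(1+d_j)-1-\sum_{j\ne i}d_j\Big).\tag{1}$$
This is zero when $I=2$ and positive when $I\geq3$.

The next fact is standard. "Almost every game" refers to Lebesgue measure on $W$.

**Proposition 2.1.** *Almost every game has finitely many QRE, all regular. For such a game there is a constant $C$ with $\operatorname{dist}(x,\mathrm{QRE}(\theta))\le C|x-R_\theta(x)|$ on $X$.*

## 3 The Bayesian Repeated Game

### 3.1 Types with a Permanent Part

Player $i$'s type is $\tau^i=(\theta^i,e^i_1,e^i_2,\dots)$. Her shocks are i.i.d. and independent of $\theta^i$, and types are independent across players.

**(P)** *(Diffuse Prior)* Each $\theta^i$ has a density that is positive on a bounded open set $\Theta^i\subset W^i$ and zero elsewhere.

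Let $\rho$ be the resulting prior on $\Theta=\prod\Theta^i$. Only actions are public. We write $h_n=(a_1,\dots,a_n)$, and $h$ for the infinite path.

As in Nyarko (2001), player $i$ has a belief rule that does not depend on her type. It assigns to each $h_{n-1}$ a forecast $b^i_n\in X^{-i}$. Her type distribution, her behavior and her belief rule generate a subjective law $\mu^i$ over paths and own types. The true law over paths and types is $\mu^*$.

**(BR)** *(Best Responding)* At each date, each player maximizes her current expected utility against $b_n^i$.

**(AC)** *(Absolute Continuity)* For each $i$, the marginal of $\mu^*$ on paths and $i$'s types is absolutely continuous with respect to $\mu^i$.

### 3.2 Posteriors and Ex Ante Play

For $f\in W$ write $f(b_n)=(f^i(b^i_n))_i$. For every $\theta\in W$, let $P_\theta$ be the law of $h$ under which players act independently at date $n$, with mixtures $p_n(\theta)=Q(\theta(b_n))$. By (BR), the true law of $(\theta,h)$ is $\mathbb P=\rho(d\theta)P_\theta(dh)$. "Almost surely" refers to $\mathbb P$.

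Let $\rho_n$ be the law of $\theta$ given $h_n$. It is a product measure, because the likelihood factors across players. By martingale convergence, it almost surely converges weakly to $\rho_\infty$, the law of $\theta$ given $h$. *True ex ante play* is
$$\pi_n=\int p_n(\vartheta)\,\rho_{n-1}(d\vartheta).$$

Beliefs are *correct* if $b^i_n=\pi_n^{-i}$ after every history. To construct such beliefs, choose recursively at each history a fixed point $x$ of
$$F_n(x)=\int R_\vartheta(x)\,\rho_{n-1}(d\vartheta),\tag{2}$$
and set $b^i_n=x^{-i}$. Then $\mu^i$ is a marginal of $\mu^*$, so (AC) holds. This is Jordan's learning process with shocks added. Under correct beliefs, $\rho_n$ also gives each player's own posterior about her opponents' payoffs.

Let $L$ be the set of limit points of $(\pi_n)$. Call $g$ *frequent* if
$$\inf_{r>0}\ \limsup_n\ \frac1{\log n}\sum_{k\le n}\frac1k\,\mathbf 1\{|\pi_k-g|<r\}>0,$$
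and let $L^*\subset L$ be the set of frequent points. Both sets depend on $h$ alone. If $\pi_n\to g$, then $L=L^*=\{g\}$.

## 4 What Is Learned: The Main Results

Assumptions (S), (P), (BR) and (AC) are in force from now on. Put $\Delta_n=\operatorname{dist}(\pi_n,\mathrm{QRE}(\theta))$.

**Theorem 4.1.** *(Play approaches the QRE of the true game) Almost surely,*
$$\sum_{k\le n}\Delta_k^2\asymp\log n\qquad\text{and}\qquad\sum_k\Delta_k^p<\infty\ \text{ for every }p>2 .$$
*Moreover $\emptyset\ne L^*\subset L\subset \mathrm{QRE}(\theta)$.*

In particular, play converges almost surely on the event that the true game has a unique QRE.

**Theorem 4.2A.** *(The limit posterior) Almost surely:*

*(i) $\rho_\infty$ is concentrated on $\theta+K(L^*)$.*

*(ii) The support of $\rho_\infty$ contains $\Theta\cap(\theta+K(L))$.*

*(iii) If $L=L^*$, and so in particular if play converges, then $\rho_\infty$ has the same null sets as Lebesgue measure on the affine space $\theta+K(L)$, restricted to $\Theta$.*

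Combining this with (1) gives the following.

**Theorem 4.2B.** *(Two players versus three) If $I=2$, then $\rho_n$ converges almost surely to the point mass at the true game, whether or not play converges. If $I\ge3$, then almost surely on the event that play converges, the limit posterior about each player's payoffs is nonatomic.*

Part (ii) also restricts play that does not converge. With two actions each, $\theta^i$ has $2^{I-1}$ coordinates, and each limit point fixes at most $I$ of them. Full revelation therefore needs at least $2^{I-1}/I$ limit points.

**Theorem 4.3.** *(The speed of learning) Let $\mathcal C$ be the event that $\pi_n$ converges, let $g$ be the limit, and suppose $\mathbb P(\mathcal C)>0$.*

*(i) Let $\theta_n$ be a draw from $\rho_n$. Conditional on $\mathcal C$, both $\sqrt n\,|\theta_n(g)-\theta(g)|$ and $\sqrt{\log n}\,|D\theta_n(g)-D\theta(g)|$ are bounded in probability.*

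*(ii) For any $W$-valued, possibly randomized, functions $\tilde\theta_n$ of $h_n$,*
$$\lim_{\varepsilon\to0}\ \limsup_n\ \mathbb P\Big(\mathcal C,\ |D\tilde\theta_n(g)-D\theta(g)|<\frac{\varepsilon}{\sqrt{\log n}}\Big)=0 .$$

**Theorem 4.4A.** *(Two players can learn any selection) Let $I=2$, and let $s$ be a Borel map with $s(\theta)\in\mathrm{QRE}(\theta)$ on $\Theta$. There are correct beliefs under which $\pi_n\to s(\theta)$ almost surely.*

**Theorem 4.4B.** *(Lock-in)*

*(i) For almost every $\theta\in\Theta$ the following holds. If $g\in\mathrm{QRE}(\theta)$ is the only QRE of some twin of $\theta$ at $g$ that lies in $\Theta$, then $P_\theta(\pi_n\to g)>0$.*

*(ii) Let $I\ge3$, let shocks be logit, and let $\Theta$ contain a sufficiently large ball about $0$. There is a nonempty open set $U\subset\Theta$, the same for all beliefs, with the following property. In almost every game in $U$, each of two distinct QRE is the limit of play with positive probability. Hence no beliefs obeying (AC) make $\pi_n$ converge almost surely to a function of $\theta$.*

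## 5 The Details

This section gives the intermediate results and two examples. The proofs are in the appendix.

### 5.1 Errors Are Small

Put $\eta_n=\max_i|b^i_n-\pi_n^{-i}|$.

**Proposition 5.1.** *Almost surely, $\sum\eta_k^2<\infty$, $\ \sum_{k\le n}\Delta_k^2=O(\log n)$, and $\sum\Delta_k^p<\infty$ for all $p>2$.*

The proof counts badly predicted dates, as in the reputation bounds of Fudenberg and Levine (1992) and Gossner (2011). We apply the count at every resolution of the type space.

### 5.2 Errors Are Not Too Small

No forecast can beat the rate $n^{-1/2}$ for much of the time. The next result is a pathwise form of the superefficiency bounds of Le Cam (1953) and Rissanen (1986).

**Proposition 5.2.** *Let $(P^t)_{t\in\mathbb R}$ be laws on $A^\infty$ whose one-step conditional probabilities $q^t_k$ are positive and satisfy, after every history and for all $s,t$,*
$$\sum_a q^t_k(a)^2/q^s_k(a)\le1+\Lambda(t-s)^2 .\tag{3}$$
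*For each $\alpha>0$ there is $\varepsilon=\varepsilon(\alpha,\Lambda)>0$ with the following property. For any real functions $T_k$ of $h_{k-1}$, for almost every $t$, and $P^t$-almost surely,*
$$\sum_{k\le n}\frac1k\,\mathbf 1\{|T_k-t|\le\varepsilon/\sqrt k\}\le\alpha\log n\quad\text{for all large }n .$$

For $g\in\mathrm{QRE}(\theta)$ put $y_k=\pi_k-g$ and
$$\lambda_n(g)=\frac1{\log n}\sum_{k\le n}\frac1k\mathbf 1\{|y_k|=\Delta_k\},\qquad G_n^M=\sum_{k\le n,\ |y_k|\le M/\sqrt k}y_ky_k^{\top}.$$

**Proposition 5.3.** *(Errors point in every direction) Almost surely, for each $g\in\mathrm{QRE}(\theta)$ and $\alpha>0$, there are an integer $M$ and $c>0$ such that, for all large $n$ and all unit vectors $u$,*
$$u^\top G^M_nu\ \ge\ c\,(\lambda_n(g)-\alpha)\log n .$$

**Example 5.1.** *(A diffuse prior is needed)* Suppose every game in the support of the prior has the same QRE $g$. The constant beliefs $b^i_n=g^{-i}$ are then correct, all games generate the same play, and the posterior never moves. Players who already know the equilibrium learn nothing about the slopes.

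### 5.3 Three Orders of Information

The information available for telling $\theta$ from $\theta+f$ is measured by
$$\mathcal I_n(f)=\sum_{k\le n}|f(b_k)|^2 .$$

**Proposition 5.4.** *Almost surely on $\mathcal C$, uniformly in $f\in W$ and $n\ge2$,*
$$\mathcal I_n(f)+|f|^2\ \asymp\ \|f\|_n^2:=n|f(g)|^2+(\log n)|Df(g)|^2+|f|^2 .$$

Information about twins thus stays bounded. The next example shows that twins can have different equilibrium sets.

**Example 5.2.** *(Twins with a unique equilibrium)* Let $I\ge3$. For $i=1,2,3$, read modulo 3, let $z_i=z_i(x)$ be the probability that player $i$ chooses action 1. In the game $\theta_0$, that action has advantage $2z_{i+1}-1$. Every other nonzero action of every player has advantage $-1$. There are two strict Nash equilibria. In $a^0$ everyone plays 0. In $a^1$ the first three players play 1 and the rest play 0.

For $g\in X$, let $f_g\in K(g)$ be the game whose only nonzero entries are the advantages
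$$4\,(z_{i+1}-z_{i+1}(g))\,(z_{i+2}-z_{i+2}(g))$$
of action 1 for $i=1,2,3$. In $\theta_0-f_{a^0}$, action 1 has advantage $2z_{i+1}(1-2z_{i+2})-1$. So in a Nash equilibrium, $z_i>0$ forces $z_{i+1}\ge1/2$ and $z_{i+2}\le1/4$. But $z_{i+1}>0$ then forces $z_{i+2}\ge1/2$, a contradiction. Hence $a^0$ is the only Nash equilibrium of $\theta_0-f_{a^0}$, and it is strict. Exchanging actions 0 and 1 for the first three players shows the same for $a^1$ in $\theta_0+f_{a^1}$.

## 6 Conclusion

Convergent Bayesian learning with payoff shocks reveals the tangent game at the limiting QRE. That is enough to compute the first order effect on the equilibrium of a small subsidy to any action. With two players it is the entire game. With three or more it need not even show whether other equilibria exist.

One case is only partly settled. If $I\ge3$ and play has limit points that are not frequent, Theorem 4.2A bounds the limit posterior from both sides but need not determine it. Our proofs also use myopia, independent types, and belief rules that do not depend on a player's own type. We make no claim without these assumptions.

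## 7 Appendix: The Proofs

In pathwise statements, the constants $c$ and $C$ may depend on the game and the path, but not on the date.

### 7.1 Proof of Proposition 2.1

We parametrize the equilibrium graph in the manner of Kohlberg and Mertens (1986). Let $W_0=\{\phi\in W:\phi(0)=0\}$. For $(g,\phi)\in\operatorname{int}X\times W_0$ define the game
$$\Psi(g,\phi)=Q^{-1}(g)-\phi(g)+\phi .$$
Then $g\in\mathrm{QRE}(\theta)$ if and only if $\theta=\Psi(g,\theta-\theta(0))$.

The map $\Psi$ is $C^1$, between spaces of equal dimension. Its Jacobian determinant is $\det(D(Q^{-1})(g)-D\phi(g))$, which is nonzero exactly when $g$ is regular. By Sard's theorem, almost every game has only regular QRE. These are isolated, and so finite in number. The inequality holds near each of them by regularity, and elsewhere by compactness. ∎

Let $\Pi_S$ denote orthogonal projection onto $K(S)$.

**Lemma 7.1.** *(a) A property that holds for almost every $(g,\phi)$ holds at every QRE of almost every game.*

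*(b) Let $N\subset W$ be null and let $f\in W$. Almost every $\theta$ satisfies $\theta+\Pi_Sf\notin N$ for all $S\subset\mathrm{QRE}(\theta)$.*

*Proof.* Part (a) holds because $\Psi$ maps null sets to null sets.

For (b), the inverse function theorem gives countably many $C^1$ maps $g_l$, defined on open subsets of $W$, such that every regular QRE of every game $\theta'$ is some $g_l(\theta')$. Suppose $\theta$ has only regular QRE and $\theta'=\theta+\Pi_Sf\in N$. The points of $S$ are regular QRE of $\theta'$. So for some finite index set $J$,
$$\theta=\theta'-\Pi_{\{g_l(\theta'):\,l\in J\}}f .$$
The projection here is onto the kernel of a matrix that is $C^1$ in $\theta'$. It is therefore locally Lipschitz on each set where that matrix has constant rank. So $\theta$ lies in a countable union of Lipschitz images of null sets. ∎

### 7.2 Two Likelihood Lemmas

Both lemmas are familiar from the theory of Kabanov, Liptser and Shiryaev (1977).

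**Lemma 7.2.** *Let $P,P'$ be laws on $A^\infty$, with $P$ positive on finite histories. Let $x_k,x_k'$ be the corresponding means of $a_k$ given $h_{k-1}$, and let $c_0=1/(8I)$. Then*
$$\big(P'(h_n)/P(h_n)\big)^{1/2}\exp\Big(c_0\sum_{k\le n}|x_k-x'_k|^2\Big)$$
*is a $P$-supermartingale starting at 1.*

*Proof.* One-step laws $q,q'$ with means $x,x'$ satisfy
$$\sum_a\sqrt{q(a)q'(a)}\le1-\|q-q'\|_1^2/8\qquad\text{and}\qquad|x-x'|^2\le I\|q-q'\|_1^2 .\qquad∎$$

On bounded sets $Q$ is Lipschitz and keeps all probabilities away from zero. So for $\theta,\theta'$ in a bounded set there is $\Lambda$ such that the one-step laws $q_k,q_k'$ of $P_\theta,P_{\theta'}$ satisfy
$$\sum_a q'_k(a)^2/q_k(a)\le1+\Lambda|(\theta'-\theta)(b_k)|^2 .\tag{4}$$

**Lemma 7.3.** *Let $n\le\infty$, and let $E$ be an event determined by $h_n$ on which $\mathcal I_n(\theta'-\theta)\le s$. Then*
$$|P_{\theta'}(E)-P_\theta(E)|^2\le(e^{\Lambda s}-1)P_\theta(E).$$
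*In particular, $P_\theta$ and $P_{\theta'}$ are equivalent on $\{\mathcal I_\infty(\theta'-\theta)<\infty\}$.*

*Proof.* The quantity $\mathcal I_k$ is determined by $h_{k-1}$. Let $P''$ follow $P_{\theta'}$ at dates with $\mathcal I_k(\theta'-\theta)\le s$, and $P_\theta$ afterwards. Then $P''(E)=P_{\theta'}(E)$. By (4), the likelihood ratios of $P''$ to $P_\theta$ have second moments at most $e^{\Lambda s}$. So $P''$ has a density $Z$ with $E_\theta(Z-1)^2\le e^{\Lambda s}-1$. Apply the Cauchy–Schwarz inequality to $E_\theta[(Z-1)\mathbf 1_E]$. ∎

### 7.3 Proof of Proposition 5.1

By (AC), $\mu^i(h_n)/\mathbb P(h_n)$ has a positive limit almost surely. The supermartingale of Lemma 7.2, with $P'$ the path marginal of $\mu^i$, has a finite limit. Hence $\sum\eta_k^2<\infty$.

Partition $W$ into dyadic cubes of side $2^{-j}$. At most $C2^{j\dim W}$ of them meet $\Theta$. Let $\pi_k^{(j)}$ be the mean of $a_k$ given $h_{k-1}$ and the cube containing $\theta$. Since it averages $p_k$ over that cube,
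$$|\pi^{(j)}_k-p_k(\theta)|\le C_12^{-j}.$$
Put $\Sigma_j=\sum_{k\geq1}|\pi^{(j)}_k-\pi_k|^2$.

For a cube $\kappa$ of positive mass, $\mathbb P(h_n)\ge\rho(\kappa)\,\mathbb P(h_n\mid\kappa)$. Lemma 7.2 therefore gives $E[e^{c_0\Sigma_j}\mid\kappa]\le\rho(\kappa)^{-1/2}$. Summing over cubes gives $Ee^{c_0\Sigma_j}\le C2^{j\dim W}$. By Markov's inequality and Borel–Cantelli, $\Sigma_j=O(j)$ almost surely.

Let $\zeta_k=|\pi_k-p_k(\theta)|$. Then
$$\sum_{k\le4^j}\zeta_k^2\le2\Sigma_j+2C_1^2=O(j),\qquad \#\{k:\zeta_k>2C_12^{-j}\}\le4^j\Sigma_j/C_1^2=O(j4^j).$$
The first bound gives $\sum_{k\le n}\zeta_k^2=O(\log n)$. The second gives $\sum\zeta_k^p<\infty$ for $p>2$. Finally, Proposition 2.1 gives
$$\Delta_k\le C|\pi_k-R_\theta(\pi_k)|\le C(\zeta_k+\eta_k).\qquad∎$$

### 7.4 Proof of Proposition 5.2

Let $t$ be uniform on a unit interval with integer endpoints, and let $\mathbf P$ be the joint law of $(t,h)$. Fix integers $r,m\ge1$, to be chosen below, and set $\varepsilon=2^{-r-m}$. For $j\ge0$ let $t_j$ be $t$ rounded down to a multiple of $2^{-j-r}$, and let $B_j=\{k:4^j\le k<4^{j+1}\}$.

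Define a second law $\tilde{\mathbf P}$ under which $t$ is still uniform, but $a_k$ is drawn from $q_k^{t_j}$ for $k\in B_j$. Let $\mathcal G_j$ be generated by $t_j$ and the actions before date $4^{j+1}$. Under $\tilde{\mathbf P}$, given $\mathcal G_j$, the variable $t_{j+m}$ is uniform on $2^m$ points with spacing $\varepsilon2^{-j}$.

Put
$$Y_j=\frac1{|B_j|}\sum_{k\in B_j}\mathbf 1\{|T_k-t_{j+m}|<2\varepsilon2^{-j}\}\in[0,1],\qquad S_N=\sum_{j<N}Y_j .$$
Then $Y_j$ is $\mathcal G_{j+m}$-measurable, and $\tilde E[Y_j\mid\mathcal G_j]\le4\cdot2^{-m}$. Since $2^{mY}\le1+2^mY$ on $[0,1]$, we get $\tilde E[2^{mY_j}\mid\mathcal G_j]\le5$. Iterate this within each residue class of $j$ modulo $m$, and apply Hölder's inequality across the $m$ classes. The result is
$$\tilde E\,2^{S_N}\le5^{N/m}.$$

Let $Z$ be the likelihood ratio of $\mathbf P$ to $\tilde{\mathbf P}$ for $t$ and the actions before date $4^N$. By (3),
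$$\tilde EZ^2\le\prod_{j<N}(1+\Lambda4^{-j-r})^{3\cdot4^j}\le\exp(3\Lambda4^{-r}N).$$
The Cauchy–Schwarz and Markov inequalities now give
$$\mathbf P(S_N\ge\alpha N/3)^2\le\exp(3\Lambda4^{-r}N)\;5^{N/m}\;2^{-\alpha N/3}.$$
Choose $r$ and $m$, depending only on $\alpha$ and $\Lambda$, so that this decays geometrically. Then $S_N<\alpha N/3$ for all large $N$, almost surely.

If $k\in B_j$ and $|T_k-t|\le\varepsilon/\sqrt k$, then date $k$ is counted in $Y_j$. So for $4^{N-1}\le n<4^N$ the sum in the proposition is at most $3S_N$. For large $n$ this is below $\alpha N\le\alpha\log n$. ∎

### 7.5 Proofs of Proposition 5.3 and Theorem 4.1

Fix $\alpha>0$, a compact convex set $G\subset\operatorname{int}X$, and $\phi$ in a bounded subset of $W_0$. For $z\in\mathbb R^d$ let $\bar z$ be the nearest point of $G$, and let $P^z=P_{\Psi(\bar z,\phi)}$.

Take a unit vector $u$ and $z_0\perp u$. By (4), the family $t\mapsto P^{z_0+tu}$ satisfies (3), with $\Lambda$ independent of $u$ and $z_0$. Apply Proposition 5.2 with $T_k=u\cdot\pi_k$, and then Fubini's theorem. For almost every $g\in G$, $P_{\Psi(g,\phi)}$-almost surely,
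$$\sum_{k\le n}\frac1k\mathbf 1\{|u\cdot y_k|\le\varepsilon/\sqrt k\}\le\frac\alpha2\log n\quad\text{for large }n,\tag{5}$$
where $\varepsilon$ does not depend on $u$.

Let $\alpha$, $G$, the bounded set and $u$ range over countable families, and use Lemma 7.1(a). Almost surely, for each $g\in\mathrm{QRE}(\theta)$ and each $\alpha$, there is then an $\varepsilon$ such that (5) holds for all $u$ in a countable dense set of unit vectors.

By Proposition 5.1 we may choose $M$ so that, for large $n$,
$$\sum_{k\le n}\frac1k\mathbf 1\{\Delta_k>M/\sqrt k\}\le M^{-2}\sum_{k\le n}\Delta_k^2\le\frac\alpha2\log n .$$
Take a finite $\varepsilon/(2M)$-net of the unit sphere from the dense set. Given any unit $u$, let $u'$ be a nearest point of the net. Consider the dates $k\le n$ with
$$|y_k|=\Delta_k\le M/\sqrt k\qquad\text{and}\qquad|u'\cdot y_k|>\varepsilon/\sqrt k .$$
For large $n$, uniformly in $u$, the sum of $1/k$ over these dates is at least $(\lambda_n(g)-\alpha)\log n$. On each of them $(u\cdot y_k)^2\ge\varepsilon^2/(4k)$. This proves Proposition 5.3.

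For Theorem 4.1, let $\ell$ be the number of QRE. For each $n$, some QRE $g$ has $\lambda_n(g)\ge1/\ell$. All but finitely many dates with $|y_k|\le M/\sqrt k$ have $|y_k|=\Delta_k$. So Proposition 5.3, with $\alpha=1/(2\ell)$, gives $\sum_{k\le n}\Delta_k^2\ge c\log n$ for large $n$.

The upper bounds are Proposition 5.1. Since $\Delta_k\to0$, we have $L\subset\mathrm{QRE}(\theta)$. The frequent points are then exactly the QRE with $\limsup\lambda_n(g)>0$, and at least one exists. ∎

### 7.6 Proofs of Theorems 4.2A and 4.2B

**Part (i).** Fix $\theta$, a QRE $g$ of $\theta$, and an integer $M$. We claim that, for almost every $\theta$, $P_\theta$-almost surely,
$$\sum_{k\le n,\ |y_k|\le M/\sqrt k}\big(a_k-g-DR_\theta(g)y_k\big)y_k^\top=o(\log n).\tag{6}$$
The bracket equals $(a_k-p_k(\theta))+O(\eta_k)+o(|y_k|)$.

- The first term contributes a martingale with increments $O(k^{-1/2})$. It is $o(\log n)$ by Kronecker's lemma, since $\sum_{k\geq2}1/(k\log^2k)<\infty$.
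- The second contributes $O(\sqrt{\log n})$, by Cauchy–Schwarz.
- The third contributes $o(\log n)$.

Let $\Omega_0$ be a Borel set of pairs $(\theta,h)$, of full measure, on which Theorem 4.1, Proposition 5.3 and (6) hold for all QRE and all $M$. Suppose $(\theta,h)$ and $(\theta',h)$ both lie in $\Omega_0$, and let $g\in L^*$. Then $g$ is a QRE of both games, so $\theta(g)=Q^{-1}(g)=\theta'(g)$. Subtracting the two instances of (6) gives
$$\big(DR_\theta(g)-DR_{\theta'}(g)\big)G^M_n=o(\log n).$$
By Proposition 5.3, for some $M$ the least eigenvalue of $G_n^M$ exceeds $c\log n$ infinitely often. So $DR_\theta(g)=DR_{\theta'}(g)$, and hence $D\theta(g)=D\theta'(g)$. For almost every $h$, the measure $\rho_\infty$ is concentrated on $\{\theta':(\theta',h)\in\Omega_0\}$. This proves (i).

**Parts (ii) and (iii).** For a finite nonempty set $S\subset X$ define the event
$$\mathcal C_S=\Big\{h:\sum_k\big(\eta_k^2+\operatorname{dist}(\pi_k,S)^4\big)<\infty\Big\}.$$
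If $f\in K(S)$, then $|f(b_k)|\le C(\eta_k+\operatorname{dist}(\pi_k,S)^2)$. So Lemma 7.3 gives:
$$P_\theta\text{ and }P_{\theta'}\text{ are equivalent on }\mathcal C_S\text{ whenever }\theta'-\theta\in K(S).\tag{7}$$
Almost surely $\operatorname{dist}(\pi_k,L)=\Delta_k$ for large $k$. So $h\in\mathcal C_L$ almost surely, by Proposition 5.1.

CLAIM: *If $N\subset\Theta\times A^\infty$ is $\mathbb P$-null and $f\in W$, then $\mathbb P\{(\theta+\Pi_Lf,h)\in N\}=0$.*

PROOF OF CLAIM: Let $N_{\theta'}$ be the section of $N$ at $\theta'$. By (P), the set of $\theta'$ with $P_{\theta'}(N_{\theta'})>0$ is Lebesgue null. By Lemma 7.1(b), for almost every $\theta$ and every $S\subset\mathrm{QRE}(\theta)$, the game $\theta'=\theta+\Pi_Sf$ has $P_{\theta'}(N_{\theta'})=0$. Then (7) gives $P_\theta(N_{\theta'}\cap\mathcal C_S)=0$. Summing over the finitely many possible values $S$ of $L$ proves the claim.

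Now draw $f$ independently from the standard Gaussian law on $W$. Let $\mathbb P'$ be the law of $(\theta+\Pi_Lf,h)$, restricted to $\Theta\times A^\infty$. The claim gives $\mathbb P'\ll\mathbb P$.

Conversely, let $N\subset\Theta\times A^\infty$ have $\mathbb P'(N)=0$. By Fubini's theorem there are $f_m\to0$ such that each set
$$N_m=\{(\theta,h)\in\Theta\times A^\infty:(\theta+\Pi_Lf_m,h)\in N\}$$
is $\mathbb P$-null. The claim, applied to $N_m$ and $-f_m$, gives
$$\mathbb P\{(\theta,h)\in N,\ \theta-\Pi_Lf_m\in\Theta\}=0 .$$
Since $\Theta$ is open, $\mathbb P(N)=0$. Thus $\mathbb P$ and $\mathbb P'$ are equivalent.

Condition on $h$. Almost surely, $\rho_\infty$ is equivalent to the restriction to $\Theta$ of $\rho_\infty*\gamma_L$, where $\gamma_L$ is the standard Gaussian law on $K(L)$. Since $\theta$ almost surely lies in the support of $\rho_\infty$, this gives (ii).

If $L=L^*$, then $\rho_\infty$ is concentrated on $\theta+K(L)$ by (i). The convolution then has an everywhere positive density on that affine space. This gives (iii).

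Theorem 4.2B follows from (i), (iii) and (1), because $L^*\neq\emptyset$. ∎

### 7.7 Proof of Proposition 5.4

On $\mathcal C$ we have $|y_k|=\Delta_k$ for large $k$, and $\lambda_n(g)\to1$. Write $v=f(g)$ and $B=Df(g)$. Then
$$f(b_k)=v+By_k+O\big(|f|(|y_k|^2+\eta_k)\big).$$
By Proposition 5.1, the remainder has $\ell^2$ norm $O(|f|)$. It is therefore enough to show that, for large $n$,
$$V_n:=\Big(\sum_{k\le n}|v+By_k|^2\Big)^{1/2}\asymp\sqrt n\,|v|+\sqrt{\log n}\,|B| .$$

Proposition 5.1 gives the upper bound, and also
$$V_n\ge\sqrt n\,|v|-C|B|\sqrt{\log n}.$$
Keeping only the dates $k\le\sqrt n$ and using Proposition 5.3 gives
$$V_n\ge c|B|\sqrt{\log n}-n^{1/4}|v| .$$
Add $n^{-1/4}$ times the first inequality to the second. For large $n$ this yields $|B|\sqrt{\log n}\le CV_n$. The first inequality then yields $\sqrt n\,|v|\le CV_n$. ∎

### 7.8 Proof of Theorem 4.3

**Part (i).** Let $\hat\theta_n$ maximize
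$$\sum_{k\le n}\big[a_k\cdot\vartheta(b_k)-\Phi(\vartheta(b_k))\big]$$
over $\vartheta$ in a closed ball containing $\Theta$. The function $\Phi$ is strongly convex on bounded sets. So $\hat f=\hat\theta_n-\theta$ satisfies
$$c\,\mathcal I_n(\hat f)\le\xi_n(\hat f),\qquad\text{where }\ \xi_n(f)=\sum_{k\le n}(a_k-p_k(\theta))\cdot f(b_k).$$

Fix $\theta$ and $g\in\mathrm{QRE}(\theta)$. Take the basis $(f_l)$ of $W$ formed by monomials in $x-g$. If $f=\sum c_lf_l$, then $\sum|c_l|\,\|f_l\|_n\le C\|f\|_n$.

Each $\xi_n(f_l)$ is a $P_\theta$-martingale with predictable variation at most $C\mathcal I_n(f_l)$. Stopping and Chebyshev's inequality give
$$P_\theta\big(|\xi_n(f_l)|>M\|f_l\|_n,\ \mathcal I_n(f_l)\le M\|f_l\|_n^2\big)\le C/M .$$
With Proposition 5.4, this shows that $\sup_{f\neq0}|\xi_n(f)|/\|f\|_n=O_P(1)$ on $\{\pi_n\to g\}$.

On that event, Proposition 5.4 now gives $\|\hat f\|_n^2\le O_P(1)(\|\hat f\|_n+1)$. Hence $\mathcal I_n(\hat\theta_n-\theta)=O_P(1)$. Integrating over $\theta$, the same holds under $\mathbb P$ on $\mathcal C$.

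The pairs $(\theta_n,h_n)$ and $(\theta,h_n)$ have the same law, and $\mathbb P(\mathcal C\mid h_n)\to\mathbf 1_{\mathcal C}$ in $L^1$. So $\mathcal I_n(\hat\theta_n-\theta_n)=O_P(1)$ on $\mathcal C$ as well. Therefore $\mathcal I_n(\theta_n-\theta)=O_P(1)$ on $\mathcal C$, and Proposition 5.4 gives (i).

**Part (ii).** Put $v_n=(\log n)^{-1/2}$. Fix $M$ and a compact set $H\subset\operatorname{int}X\times W_0$. For $\omega=(g,\phi)$, let $U_n(\omega)$ be the event that
$$|D\tilde\theta_n(g)-D\phi(g)|<\varepsilon v_n\qquad\text{and}\qquad\sum_{k\le n}\sum_i|b^i_k-g^{-i}|^2\le M\log n .$$
Put $\psi_n(\omega)=P_{\Psi(\omega)}(U_n(\omega))$.

Choose a linear game $f_0\in W_0$ with $|Df_0|=1$. Let $N=\lceil\varepsilon^{-1/2}\rceil$, and let $\omega_l=(g,\phi+2l\varepsilon v_nf_0)$ for $0\le l<N$. The events $U_n(\omega_l)$ are disjoint. Also
$$\Psi(\omega_l)-\Psi(\omega)=2l\varepsilon v_n\,f_0(\cdot-g),$$
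and $\mathcal I_n$ of this game is at most $4MN^2\varepsilon^2$ on each of these events. Apply Lemma 7.3, conditioning on any randomization. Uniformly for $\omega\in H$,
$$\frac1N\sum_{l<N}\psi_n(\omega_l)\le\frac1N+\big(e^{4\Lambda MN^2\varepsilon^2}-1\big)^{1/2}.$$
The right side tends to zero with $\varepsilon$. Integrate over $H$. The shifts from $\omega$ to $\omega_l$ vanish as $n\to\infty$, so
$$\lim_{\varepsilon\to0}\limsup_n\int_H\psi_n=0 .$$

Now consider the event in the theorem, with $\omega=(g,\theta-\theta(0))$. Discard the outcomes where $\omega\notin H$, or the prior density at $\theta$ exceeds $M$, or the second condition in $U_n(\omega)$ fails. By Proposition 5.1, the discarded part of $\mathcal C$ has arbitrarily small probability, uniformly in $n\geq2$, once $H$ and $M$ are large. By the area formula, what remains has probability at most $M\sup_H|\det D\Psi|\int_H\psi_n$. This proves (ii). ∎

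### 7.9 Proof of Theorem 4.4A

At each history choose a fixed point of (2) nearest to $s_n=\int s\,d\rho_{n-1}$. The resulting beliefs are correct. By Theorem 4.2B, $\theta$ is almost surely a function of $h$. So $s_n\to s(\theta)$ by martingale convergence, and $F_n\to R_\theta$ uniformly.

Almost surely $g=s(\theta)$ is regular. For any sufficiently small closed ball about $g$ and all large $n$, the map
$$x\mapsto x-(\mathrm{Id}-DR_\theta(g))^{-1}(x-F_n(x))$$
sends the ball into itself. By Brouwer's theorem, $F_n$ has fixed points converging to $g$. Hence $\pi_n\to g$. ∎

### 7.10 Proof of Theorem 4.4B

**Part (i).** Let $N$ be the null set of games $\theta'\in\Theta$ for which the conclusions of Proposition 5.1 fail with positive $P_{\theta'}$-probability. Take $\theta$ with only regular QRE that satisfies Lemma 7.1(b) for this $N$ and for all $f$ in a countable dense subset of $W$. Almost every game does so.

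Having exactly one QRE, and that one regular, is an open property of games. So the twins of $\theta$ at $g$ that lie in $\Theta$ and have $g$ as their only QRE form a relatively open subset of $\theta+K(g)$. If this subset is nonempty, it contains some $\theta'=\theta+\Pi_{\{g\}}f\notin N$. Then $P_{\theta'}(\mathcal C_{\{g\}})=1$. By (7), $P_\theta(\mathcal C_{\{g\}})>0$.

**Part (ii).** Consider logit shocks and games $\beta\vartheta_\beta$, where $\beta\to\infty$ and $\vartheta_\beta\to\vartheta$. We use two facts.

- Every limit of their QRE is a Nash equilibrium of $\vartheta$.
- If $a$ is a strict equilibrium of $\vartheta$, then on a fixed neighborhood of $a$ the response map tends uniformly to $a$ and has derivative $O(\beta e^{-c\beta})$. So for large $\beta$ that neighborhood contains exactly one QRE, and it tends to $a$.

Apply these facts to Example 5.2, with $U=\{\theta:|\theta-\beta\theta_0|<1\}$. As $\beta\to\infty$, each $\theta\in U$ has QRE $g^0$ and $g^1$ that tend to $a^0$ and $a^1$, uniformly on $U$. The twins $\theta-\beta f_{g^0}$ and $\theta+\beta f_{g^1}$, divided by $\beta$, tend to $\theta_0-f_{a^0}$ and $\theta_0+f_{a^1}$. Each of these limits has a unique Nash equilibrium, which is strict.

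So for large $\beta$ and every $\theta\in U$, the first twin has $g^0$ as its only QRE, and the second has $g^1$. Fix such a $\beta$. If $\Theta$ contains a ball holding $U$ and all these twins, part (i) applies to both $g^0$ and $g^1$. ∎
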